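\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\mathsf{Var}}\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Minimax-Optimal Reinforcement Learning for Linearly-Parameterized MDPs without Anchor States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discounted Markov decision process whose transition kernel is linear in $K$ known features. It is known that $\widetilde O\big(\frac{K}{(1-\gamma)^3\eps^2}\big)$ queries to a generative model yield a policy with an $\eps$-optimal Q-function, provided that all features are convex combinations of $K$ anchors and $\eps\le(1-\gamma)^{-1/2}$. Without anchors, the best known bound is quadratic in $K$. We show that both conditions can be dropped. The linear rate holds for arbitrary features and every $\eps\le(1-\gamma)^{-1}$, with polylogarithmic dependence on the number of actions and no dependence on the number of states. For $\eps$ below an explicit threshold, we also determine the minimax sample complexity up to universal constants. The number of anchors enters it only through its logarithm.
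\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with a generative model asks how many simulated transitions are needed to find a good policy in an unknown Markov decision process (MDP). Write $H=1/(1-\gamma)$ for the effective horizon. For tabular MDPs the answer is $|\cS||\cA|H^3/\eps^2$ up to a logarithm \cite{AMK,AKY,LWCC}, which is of little use when the state space is huge. The linear transition model \cite{YW} addresses this by making the kernel linear in $K$ known features. Two kinds of guarantees are available for it.
\begin{itemize}
\item \emph{With anchors.} Suppose every feature is a convex combination of the features of $K$ anchor state-action pairs. Wang, Yan and Fan \cite[Theorem 1]{WYF} and Cui and Yang \cite{CY} obtain $\|Q^\star-Q^{\widehat\pi}\|_\infty\le\eps$ with probability $1-\delta$ from $O(KH^3\eps^{-2}\log(KH/\delta))$ samples, for $\eps\le\sqrt H$. If $M>K$ anchors are needed, $M$ replaces $K$ \cite[Appendix D]{WYF}.
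\item \emph{Without anchors.} Kitamura et al.\ \cite{Kit} use $\widetilde O(K^2H^3/\eps^2)$ samples for $\eps\le1/H$. This matches a lower bound of Weisz et al.\ \cite{WGKS}.
\end{itemize}
The anchor assumption says that the convex hull of the features is a simplex, which is a severe restriction. The quadratic lower bound, on the other hand, uses exponentially many actions. This leaves a natural question.
\begin{itemize}
\item[] \emph{Are anchors needed for a sample complexity of order $KH^3/\eps^2$?}
\end{itemize}

\paragraph{Our contributions.} We show that they are not. Let $m\le|\cA|$ be the number of anchors needed to represent the actions of a single state, and let $M$ be the number needed for all states together.
\begin{itemize}
\item For arbitrary features and all $\eps\in(0,H]$, the guarantee of \cite{WYF} can be attained with
\[
\widetilde O\big(KH^3/\eps^2\big)
\]
samples. The hidden factor is polylogarithmic in $K,m,H,1/\eps,1/\delta$. It involves neither $|\cS|$ nor $M$.
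\item For small $\eps$, the minimax sample complexity of this task is
\[
\Theta\Big(\frac{KH^3}{\eps^2}\Big[\min\{K,\log m\}+\log\frac K\delta\Big]\Big),
\]
with universal constants. Requiring $\|V^\star-V^{\widehat\pi}\|_\infty\le\eps$ instead adds $\Theta(KH^2\eps^{-2}\min\{K,\log M\})$.
\end{itemize}

\section{Problem formulation}

\paragraph{Discounted MDPs.} An MDP consists of finite state and action spaces $\cS$ and $\cA$, an unknown kernel $P$, a known reward $r:\cS\times\cA\to[0,1]$, and a discount factor $\gamma\in(0,1)$. For $f:\cS\to\mathbb R$, we write $Pf$ and $\Var(f)$ for the functions on $\cS\times\cA$ that give the mean and variance of $f$ under $P(\cdot|s,a)$. A function of $s$ is also regarded as a function of $(s,a)$. A query at $(s,a)$ returns a fresh draw from $P(\cdot|s,a)$, and queries may be chosen adaptively.

\paragraph{Value function and Q-function.} Let $V^\pi(s)$ and $Q^\pi(s,a)$ be the expected discounted returns of a stationary policy $\pi$, and let $V^\star,Q^\star$ be those of an optimal policy $\pi^\star$. We study two goals:
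\begin{align}
\|Q^\star-Q^{\widehat\pi}\|_\infty&\le\eps,\tag{Q}\label{Q}\\
\|V^\star-V^{\widehat\pi}\|_\infty&\le\eps.\tag{V}\label{V}
\end{align}
Goal \eqref{Q} is the one in \cite{WYF,CY}. Goal \eqref{V}, used in \cite{Kit}, implies it.

\paragraph{Linear transition model.}
\begin{definition}[\cite{YW}]
The MDP is a linear transition model with known features $\phi:\cS\times\cA\to\mathbb R^K$ if $P(s'|s,a)=\langle\phi(s,a),\psi(s')\rangle$ for some unknown $\psi:\cS\to\mathbb R^K$.
\end{definition}
This is our only assumption; the reward need not be linear. Let $X=\phi(\cS\times\cA)$.

\begin{definition}[Anchor numbers]
The global anchor number $M$ is the size of the vertex set $\cE\subseteq X$ of $\conv X$. The local anchor number $m$ is the least integer such that every state $s$ has a set $X_s\subseteq X$ with $|X_s|\le m$ and $\phi(s,a)\in\conv X_s$ for all $a$.
\end{definition}
The learner knows $\phi$, so it knows $\cE$ and can fix the sets $X_s$.

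\begin{example}[Anchored features]
Under Assumption 1 of \cite{WYF}, $m\le M=K$.
\end{example}
\begin{example}[Arbitrary features]
One always has $m\le\min\{|\cA|,M\}$. In contrast, $M$ can equal $|\cS||\cA|$ already for $K=3$, as happens when the features lie on a circle.
\end{example}

\section{RL without anchors using a generative model}

\subsection{Algorithm}

Call $s'$ \emph{reachable} if $P(s'|s,a)>0$ for some $(s,a)$. Let $\cR\subseteq\cS$ contain all reachable states. The learner does not need to know $\cR$. Our planner sees the data only through estimates of $Pf$ for functions $f$ of its choice.

\begin{definition}[Lower estimate]\label{def:lower}
Let $f:\cS\to[0,b]$ and $\eta,\tau\in(0,1]$. A function $g$ on $\cS\times\cA$ is an $(\eta,\tau,b)$-lower estimate of $Pf$ on $\cR$ if, for some $\chi:\cR\to[0,b]$,
\[
0\le Pf-g\le\eta\big(\Var(f)/b+\tau b+\chi-P\chi\big)\qquad\text{on }\cR\times\cA.
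\]
\end{definition}
The term $\chi-P\chi$ telescopes along trajectories. It permits large errors at states that no policy can visit often.

Algorithm~\ref{alg:outer} repeatedly solves a cost-minimization problem coarsely and subtracts the solution from the costs. The coarse solver, Algorithm~\ref{alg:inner}, is the dyadic slow-update scheme of Chen, Lu and Zhang \cite{CLZ}. The estimators are constructed in Appendices~\ref{app:reg}--\ref{app:sharp}. Throughout, $\Lambda=\log(3H^2/\eps)$.

\begin{algorithm}[h]
\caption{Planning by repeated cost reshaping}\label{alg:outer}
\begin{algorithmic}
\STATE Set $c_0=1-r$ and $j_\star=\lceil2\Lambda\rceil$, and write $b_j=2^{-j}H$.
\FOR{$j=0,\dots,j_\star-1$}
\STATE Let $W_j$ be the output of Algorithm~\ref{alg:inner} on input $(c_j,b_j)$.
\STATE Form an estimate $\widehat g_j$ of $PW_j$, and set $c_{j+1}=\max\{0,\ c_j+\gamma\widehat g_j-W_j\}$.
\ENDFOR
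\STATE \textbf{Output} $\widehat\pi(s)\in\arg\min_ac_{j_\star}(s,a)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Coarse solver for a cost $c\ge0$ at scale $b$}\label{alg:inner}
\begin{algorithmic}
\STATE Set $L=\lceil\log_2(4H)\rceil$, $T=2^L$, $\eta=1/(10^4L)$, $J_0=0$ and $G_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE If $t\ge1$, let $k=k(t)$ be the largest power of two dividing $t$. Form an $(\eta,1/k,k)$-lower estimate $g_t$ of $P(J_t-J_{t-k})$, and set $G_t=G_{t-k}+g_t$.
\STATE Let $J_{t+1}(s)$ be the projection of $\min_a\{\frac Hbc(s,a)+\gamma G_t(s,a)\}$ onto $[J_t(s),J_t(s)+1]$.
\ENDFOR
\STATE \textbf{Output} $W=\min\{b,\frac bHJ_T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Consider any linear transition model, $\eps\in(0,H]$ and $\delta\in(0,1)$. With the estimator of Appendix~\ref{app:main}, Algorithm~\ref{alg:outer} achieves \eqref{Q} with probability at least $1-\delta$ using at most
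\[
\frac{CKH^3}{\eps^2}\log^{14}\frac{2KmH^2}{\eps\delta}
\]
queries, where $C$ is a universal constant.
\end{theorem}

The next two theorems identify the exact logarithmic factor. For $u\ge1$ put
\[
\ell_u=\ell_u(\delta)=\min\{K,\log u\}+\log(3K/\delta).
\]

\begin{theorem}\label{thm:sharp}
In the same setting, with the estimator of Appendix~\ref{app:sharp}, Algorithm~\ref{alg:outer} achieves \eqref{Q} with probability at least $1-\delta$ using at most
\begin{equation}\label{eq:sharp}
\frac{CKH^3\ell_m}{\eps^2}+CKH(\ell_M+\Lambda)\Lambda^4
\end{equation}
queries. With $CKH^2\ell_M/\eps^2$ further queries it achieves \eqref{V}.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $M\ge K\ge4$, $2\le m\le M$, $\gamma\ge1/2$, $\eps\le H/1600$ and $\delta\le1/10$. Suppose a learner makes at most $N$ adaptive queries and outputs a possibly randomized stationary policy. If it achieves \eqref{Q} with probability $1-\delta$ on every $K$-dimensional linear transition model with anchor numbers at most $m$ and $M$, then
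\[
N\ge cKH^3\ell_m/\eps^2
\]
for a universal $c>0$. If it achieves \eqref{V}, then also $N\ge cKH^2\ell_M/\eps^2$.
\end{theorem}

These results have the following consequences.
\begin{itemize}
\item \emph{Removing the anchors.} Since $m\le|\cA|$, Theorem~\ref{thm:main} gives the rate of \cite[Theorem 1]{WYF}, up to logarithms, without its structural assumption or its restriction on $\eps$. By Theorem~\ref{thm:lower}, this rate is optimal even with two actions.
\item \emph{Optimality up to constants.} The first term of \eqref{eq:sharp} dominates, up to a constant, when $\eps^2\Lambda^5\le H^2\ell_m/\ell_M$. In that range Theorems~\ref{thm:sharp} and~\ref{thm:lower} match for both goals. One always has $\ell_M/\ell_m\le K+1$, and $\ell_M/\ell_m\le2$ for anchored features. Under the hypotheses of \cite[Theorem 1]{WYF}, the bound \eqref{eq:sharp} is $O(KH^3\eps^{-2}\log(3K/\delta))$, so the factor $\log H$ disappears.
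\item \emph{Many anchors.} Both goals are achieved for all $\eps\le H$ with $\widetilde O(KH^3\ell_M/\eps^2)$ queries. The dependence on $M$ thus drops from linear to logarithmic.
\end{itemize}

\paragraph{Comparison with \cite{Kit}.} When $|\cA|$ is polynomial in $K$, we improve on $\widetilde O(K^2H^3/\eps^2)$ by a factor $K$ for \eqref{Q} and by a factor $\min\{K,H\}$ for \eqref{V}, up to logarithms. For any number of actions and small $\eps$, Theorem~\ref{thm:sharp} gives $O(K(K+\log(1/\delta))H^3/\eps^2)$ with no hidden logarithm. Our policy is also stationary and deterministic, whereas theirs is nonstationary.

\section{A glimpse of the analysis}

Without anchors, a linear estimate of $P$ has negative entries, and the monotonicity behind the analysis of \cite{WYF} is lost. The $H^3$ rate then calls for a sampling design weighted by the variances \cite{Kit}. Such a design favors features whose variance appears small. It is therefore safe only if the variance estimates are accurate at all candidates, and a union bound over all features costs a second factor $K$. We avoid this as follows.
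\begin{itemize}
\item \emph{Few reachable states.} Every linear kernel is a mixture of linear kernels supported on $K$ states. A coupling then lets us assume that only polynomially many states are reachable, although we do not know which ones (Lemma~\ref{lem:few}). A union bound over them is cheap.
\item \emph{Designs built from visited states.} We admit only features of visited states as new design points. A short exploration phase makes poorly covered states hard to reach from a random pool of starting states. This pool is too small for ordinary uniform convergence. We show instead that the measure of exceptional starting states halves with every additional transition (Lemma~\ref{lem:cover}).
\item \emph{Sharp logarithms.} For Theorem~\ref{thm:sharp} we pay for a uniformly valid design in the lower-order term. The regression error then only needs to be small on average over the next state, which costs $\ell_m$ in place of $\ell_M$. Each round of Algorithm~\ref{alg:outer} needs one accurate estimate, and the leading terms of their costs decrease geometrically.
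\end{itemize}

\section{Additional related literature}

For tabular MDPs, the total variance argument is due to \cite{AMK}, and the full range of $\eps$ was reached in \cite{LWCC}. Zurek and Chen \cite{ZCa} recently determined the nonadaptive sample complexity up to constants. Besides Algorithm~\ref{alg:inner}, the tabular work \cite{CLZ} already uses halving across epochs and quadratic error certificates. We give a separate analysis because Definition~\ref{def:lower} is weaker than a pointwise Bernstein bound. Variance reduction by reshaping the reward, with a sharp logarithm in the leading term, appears in \cite{ZCb} for tabular average-reward MDPs.

Optimal design was applied to RL with a generative model in \cite{LSW}, which also notes that the number of anchors may far exceed the dimension. Designs weighted by learned variances appear in \cite{Kit,Wel}. The core-set planners of \cite{SS,NO} work under other realizability assumptions, at a cost polynomial in the size of the core set.

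Our exploration phase combines exponential weights at each state \cite{EKM} with an elliptical notion of coverage, as in \cite{AHKS}. The domination \eqref{eq:mu} follows from barycentric spanners \cite{AK} and is a familiar form of coverability \cite{Xie}. We also use an exchange argument from \cite{MSTX} and Maurey's sampling method \cite{Pis}. The first family in our lower bound is a direct sum of hypercube instances of the type used in \cite{WGKS}.

\section{Discussion}

With a moderate number of actions, anchors affect the sample complexity of \eqref{Q} only through logarithms. Several questions remain.
\begin{itemize}
\item \emph{Logarithms at low accuracy.} The exponent in Theorem~\ref{thm:main} is not optimized. We do not know whether the second term of \eqref{eq:sharp} can be deleted.
\item \emph{Adaptivity and computation.} The method of \cite{WYF} samples nonadaptively and accepts any planner. Ours samples adaptively and uses a specific planner, and we have counted only queries.
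\item \emph{Misspecification.} We assume exact linearity, whereas \cite{WYF} also treats approximately linear kernels.
\end{itemize}

\appendix

\section{Notation}

The letter $C$ denotes a sufficiently large universal constant that may change between occurrences. Every subroutine draws fresh samples, and its probability statements are conditional on the past.

By restricting to a subspace, we assume that $X$ spans $\mathbb R^K$. For $x\in\mathbb R^K$, let $P_x(s)=\langle x,\psi(s)\rangle$ and $P_xf=\sum_sP_x(s)f(s)$. On $\conv X$, each $P_x$ is a distribution, and $\Var_x(f)=P_xf^2-(P_xf)^2$ is concave in $x$. Any $x\in X$ can be queried.

Choose $z_1,\dots,z_K\in X$ with the largest absolute determinant. By Cramer's rule, every $x\in X$ is a combination of them with coefficients in $[-1,1]$. Hence
\begin{equation}\label{eq:mu}
P_x\le\mu:=\sum_{i=1}^KP_{z_i}\quad\text{for all }x\in X,\qquad\mu(\cS)=K.
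\end{equation}

For a policy $\pi$ and an initial distribution $\nu$, let $\cD^\pi_\nu[g]=\mathbb E\sum_{t\ge0}\gamma^tg(s_t,a_t)$. Then $\cD^\pi_\nu[1]=H$, and for any function $f$ of the state,
\begin{equation}\label{eq:tele}
\cD^\pi_\nu[f-\gamma Pf]=\nu f.
\end{equation}
The optimal discounted cost for a cost function $c$ is denoted by $J^\star_c$, so that $\nu J_c^\star=\min_\pi\cD_\nu^\pi[c]$.

\section{Analysis of the planner}

In this appendix all inequalities are on $\cR$ or $\cR\times\cA$, and $\nu$ is supported on $\cR$.

\begin{lemma}\label{lem:inner}
Suppose that $c\ge0$, that $J_c^\star\le b$, and that every $g_t$ in Algorithm~\ref{alg:inner} satisfies Definition~\ref{def:lower}. Then $\bar c:=c+\gamma PW-W\ge0$ and $0\le J_c^\star-W\le b/8$. Moreover, for all $\pi$ and $\nu$,
\begin{equation}\label{eq:tv}
\cD^\pi_\nu[\Var(W)]\le3b^2+2b\,\cD^\pi_\nu[\bar c].
\end{equation}
\end{lemma}

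\begin{lemma}\label{lem:outer}
Suppose that all lower estimates requested by Algorithm~\ref{alg:inner} satisfy Definition~\ref{def:lower}. Let $\bar c_j=c_j+\gamma PW_j-W_j$ and $e_j=\widehat g_j-PW_j$. Suppose that in each round with $J^\star_{c_j}\le b_j$ there are numbers $\eta_j(\nu)\le1/8$ such that, for all $\pi$ and $\nu$,
\begin{equation}\label{eq:cond}
\cD^\pi_\nu[|e_j|]\le\eta_j(\nu)\big(2b_j+\tfrac12\cD^\pi_\nu[\bar c_j]\big).
\end{equation}
Then $\nu(V^\star-V^{\widehat\pi})\le\eps/3+6H\sum_{j<j_\star}(8/15)^j\eta_j(\nu)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:inner}}

Rescale so that $b=H$. We have $J_t\le c+\gamma PJ_t$ for all $t$. This is clear for $t=0$, and if it holds at $t$, then $G_t\le PJ_t$ gives
\[
J_{t+1}\le c+\gamma PJ_t\le c+\gamma PJ_{t+1}.
\]
Consequently $0\le J_t\le J^\star_c\le H$, $W=J_T$ and $\bar c\ge0$.

\paragraph{The estimation error.} For $0\le l\le L$, put $t_l=2^l\lfloor t/2^l\rfloor$ and $Z_{t,l}=J_t-J_{t_l}\in[0,2^l]$. Let $\Gamma_t=\sum_{l=1}^L2^{-l}\Var(Z_{t,l})$. Let $\chi_t\in[0,k(t)]$ be the function attached to $g_t$. Set $\Xi_0=\Xi_T=0$, and $\Xi_t=\Xi_{t-k(t)}+\chi_t$ for $0<t<T$.

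For $t<T$, the sum $G_t$ contains one estimate for each nonzero binary digit $l$ of $t$. That estimate concerns $Z_{t,l+1}-Z_{t,l}$ and has $k=2^l$. Since $\Var(f-f')\le2\Var(f)+2\Var(f')$ and $Z_{t,0}=0$,
\begin{equation}\label{eq:u}
0\le PJ_t-G_t\le u:=\eta(6\Gamma_t+L+\Xi_t-P\Xi_t).
\end{equation}

\paragraph{A potential.} On $[0,2^l]$, the function $\varphi_l(z)=2z-2^{-l}z^2$ is increasing and $2$-Lipschitz, with values in $[0,2^l]$. Define
\[
\Phi_t=\sum_{l=1}^L\varphi_l(Z_{t,l}),\qquad\Psi_t=12\eta\Phi_t+2\eta\Xi_t\ge0,\qquad E_t=\max_{\cR}(J_c^\star-J_t-\Psi_t)\le H.
\]
We claim that
\begin{equation}\label{eq:step}
J_c^\star-J_{t+1}-\Psi_t\le\gamma E_t+50\eta L.
\end{equation}
If $J_{t+1}(s)=J_t(s)+1$, the left side at $s$ is at most $E_t-1\le\gamma E_t$.

Otherwise, some action $a$ has $c+\gamma G_t\le J_{t+1}$ at $(s,a)$. We evaluate everything at this pair. By \eqref{eq:u},
\begin{equation}\label{eq:slow}
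c+\gamma PJ_t\le J_{t+1}+u.
\end{equation}
Combining this with $J_{t_l}\le c+\gamma PJ_{t_l}$ gives $\gamma PZ_{t,l}\le Z_{t,l}+1+u$. As $Z_{t,l}\le H$, we get $PZ_{t,l}\le Z_{t,l}+2+u$. The identity $P\varphi_l(Z)=\varphi_l(PZ)-2^{-l}\Var(Z)$ now yields
\[
P\Phi_t\le\Phi_t+2L(2+u)-\Gamma_t.
\]
Together with \eqref{eq:slow} and $24\eta L\le1$, this gives
\begin{align*}
c+\gamma P(J_t+\Psi_t)&\le J_{t+1}+2u+12\eta\Phi_t+48\eta L-12\eta\Gamma_t+2\eta P\Xi_t\\
&=J_{t+1}+\Psi_t+50\eta L.
\end{align*}
Since $J_c^\star\le c+\gamma PJ_c^\star\le c+\gamma P(J_t+\Psi_t)+\gamma E_t$, the claim follows.

\paragraph{Summing over iterations.} The $l$th term of $\Phi_t$ can decrease from $t$ to $t+1$ only if $2^l$ divides $t+1$. Thus $\Phi_{t+1}\ge\Phi_t-2k(t+1)$. The blocks removed from $\Xi_t$ have total length less than $k(t+1)$, so $\Xi_{t+1}\ge\Xi_t-k(t+1)$. By \eqref{eq:step},
\[
E_{t+1}\le\gamma E_t+50\eta L+26\eta k(t+1).
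\]
We have $\sum_{t=1}^Tk(t)\le LT$, $4H\le T<8H$ and $\Psi_T=0$. Therefore
\[
J^\star_c-J_T\le e^{-4}H+76\eta LT\le H/8.
\]

\paragraph{Total variance.} Let $F=b-W\in[0,b]$. Since $c\ge0$, we have $F-PF\le F-\gamma PF\le b/H+\bar c$. Hence $F^2-(PF)^2\le2b(b/H+\bar c)$, and
\[
\Var(W)=PF^2-(PF)^2\le\gamma PF^2-F^2+3b^2/H+2b\bar c.
\]
Applying $\cD_\nu^\pi$ and \eqref{eq:tele} proves \eqref{eq:tv}.\qed

\subsection{Proof of Lemma~\ref{lem:outer}}

Assume $J^\star_{c_j}\le b_j$, which holds for $j=0$. Fix $\nu$ and write $\eta_j=\eta_j(\nu)$. By \eqref{eq:tele}, replacing $c_j$ with $\bar c_j$ lowers the cost of every policy by $\nu W_j$. Lemma~\ref{lem:inner} therefore gives $a_j:=\nu J^\star_{\bar c_j}\le b_j/8$.

Since $\bar c_j\ge0$, we have $|c_{j+1}-\bar c_j|\le|e_j|$. Applying \eqref{eq:cond} to an optimal policy for $\bar c_j$ gives
\begin{equation}\label{eq:halve}
\nu J^\star_{c_{j+1}}\le a_j+\eta_j(2b_j+a_j/2)\le b_j/2.
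\end{equation}
Taking point masses for $\nu$ shows, by induction, that $J^\star_{c_j}\le b_j$ for all $j\le j_\star$.

Let $\Delta_j=\cD_\nu^{\widehat\pi}[c_j]-\nu J^\star_{c_j}$, so that $\cD_\nu^{\widehat\pi}[\bar c_j]=a_j+\Delta_j$. Using \eqref{eq:cond} for $\widehat\pi$ and the first inequality in \eqref{eq:halve}, we get
\[
\Delta_{j+1}\ge\Delta_j-\eta_j(4b_j+a_j+\Delta_j/2)\ge\tfrac{15}{16}\Delta_j-5\eta_jb_j.
\]
At the end, $c_{j_\star}(s,\widehat\pi(s))\le J^\star_{c_{j_\star}}(s)\le b_{j_\star}$, so $\Delta_{j_\star}\le Hb_{j_\star}$. Unrolling the recursion,
\[
\nu(V^\star-V^{\widehat\pi})=\Delta_0\le H^2(8/15)^{j_\star}+\tfrac{16}3H\sum_{j<j_\star}(8/15)^j\eta_j.
\]
The first term is at most $H^2e^{-\Lambda}=\eps/3$.\qed

\section{Variance-weighted regression}\label{app:reg}

A \emph{list} is a finite sequence of pairs $(y_i,w_i)\in X\times(0,\infty)$ such that $\Sigma=\sum_iy_iy_i^\top/w_i$ is invertible. Its \emph{width} is $\sigma(x)=(x^\top\Sigma^{-1}x)^{1/2}$. Note that $\sigma^2$ is convex and that $\sigma^2(y_i)\le w_i$.

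\begin{lemma}[cf.\ \cite{MSTX}]\label{lem:design}
For any $w:\cE\to(0,\infty)$, there is a list of $2K$ pairs $(y_i,w(y_i))$ with $y_i\in\cE$ such that $\sigma^2\le w$ on $\cE$.
\end{lemma}
\begin{proof}
Take such a list that maximizes $\det\Sigma$, allowing repetitions. Let $h_{xy}=x^\top\Sigma^{-1}y/\sqrt{w(x)w(y)}$. Replacing $y_i$ with $x\in\cE$ multiplies the determinant by $(1+h_{xx})(1-h_{y_iy_i})+h_{xy_i}^2$, which must be at most $1$. Summing over $i$ gives $(1+h_{xx})K+h_{xx}\le2K$, so $h_{xx}\le1$.
\end{proof}

The \emph{base list} is the one obtained for $w\equiv2$. It has $\sigma^2\le2$ on $\conv X$.

Fix $f:\cS\to[0,1]$ and $\tau\in(0,1]$, and write $v(x)=\Var_x(f)$. Call a list \emph{valid} if $w_i\ge v(y_i)+\tau$ for all $i$. The base list is always valid. Regression with $n$ repetitions queries each $y_i$ a total of $n$ times, computes the sample mean $\bar f_i$ of $f$, and returns
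\[
\widehat P_xf=\sum_ix^\top\Sigma^{-1}y_i\,\bar f_i/w_i.
\]
For $x\ne0$, define the normalized error $\rho(x)=n(\widehat P_xf-P_xf)^2/\sigma^2(x)$.

\begin{lemma}\label{lem:moment}
Suppose the list is valid, $p\ge1$ and $n\ge p/\tau$. For every fixed $F\subseteq X$,
\[
\mathbb E\max_{x\in F}\rho(x)^p\le\min\{|F|,5^K\}\,(C_0p)^p,
\]
where $C_0$ is a universal constant.
\end{lemma}
\begin{proof}
Fix $x\neq0$ in $\mathbb R^K$. By linearity of $P_x$, the quantity $\sqrt n(\widehat P_xf-P_xf)/\sigma(x)$ is a sum of independent centered terms. By validity, its variance is at most $1$, and each term is bounded by $\sigma(y_i)/(\sqrt n\,w_i)\le(n\tau)^{-1/2}\le p^{-1/2}$. Bernstein's inequality bounds its absolute value by $\sqrt{2t}+t/\sqrt p$ with probability $1-2e^{-t}$. Integrating gives $\mathbb E\rho(x)^p\le(Cp)^p$.

Summing over $F$ gives the factor $|F|$. For the other factor, write $\rho(x)=\langle u_x,Z\rangle^2$, where $u_x=\Sigma^{-1/2}x/\sigma(x)$ is a unit vector and $Z$ does not depend on $x$. A $\frac12$-net of the unit sphere with at most $5^K$ points satisfies $\|Z\|_2^2\le4\max_u\langle u,Z\rangle^2$. Now sum over the net.
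\end{proof}

\paragraph{Reweighting.} Given a valid list and $p\ge1$, regress both $f$ and $f^2/2$ with $n=\lceil Cp/\tau\rceil$. The list is also valid for $f^2/2$, which is a $1$-Lipschitz function of $f$. By Lemma~\ref{lem:moment} and Markov's inequality, both errors are at most $\sigma\sqrt\tau/8$ on a fixed set $F$, except with probability
\begin{equation}\label{eq:fail}
2\min\{|F|,5^K\}e^{-2p}.
\end{equation}
Clip $\widehat P_xf$ to $[0,1]$ and put $\widehat v(x)=\widehat P_xf^2-(\widehat P_xf)^2$. Then $|\widehat v-v|\le\sigma\sqrt\tau/2\le(\sigma^2+\tau)/4$ on $F$. Let $w^+$ be the projection of $\widehat v+(\sigma^2+\tau)/4+\tau$ onto $[\tau,2]$. It satisfies
\begin{equation}\label{eq:reweight}
v+\tau\le w^+\le v+\tfrac32\tau+\tfrac12\sigma^2\qquad\text{on }F.
\end{equation}

Both of our estimators start from the base list and perform $I=\lceil\log_2(2/\tau)\rceil$ \emph{stages}. Each stage computes $w^+$ and builds a new list from it. Suppose that at some $x\in F$ every new list has $\sigma^2(x)\le w^+(x)$. Iterating \eqref{eq:reweight} then shows that the final list has
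\begin{equation}\label{eq:width}
\sigma^2(x)\le4(v(x)+\tau).
\end{equation}

\section{Analysis for arbitrary features (Proof of Theorem~\ref{thm:main})}\label{app:main}

In this appendix $\cR$ is exactly the set of reachable states. The theorem follows from two lemmas.

\begin{lemma}\label{lem:few}
Fix $\phi$, $r$ and a learner that makes at most $N$ queries. Put
\[
N'=\lceil CH^3\eps^{-2}\log(16H/\eps)\log(8/\delta)\rceil,\qquad n_\star=\lceil2(N+N')^2/\delta\rceil.
\]
Suppose that on every kernel linear in $\phi$ with $|\cR|\le Kn_\star$, the learner achieves \eqref{Q} at accuracy $\eps/2$ with probability $1-\delta/4$. Then on every kernel linear in $\phi$, it achieves \eqref{Q} at accuracy $\eps$ with probability $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:est}
Suppose that $\iota\ge1$ is known and $\max\{|\cR|,K,m,1/\tau\}\le e^\iota$. For any $f:\cS\to[0,b]$, an $(\eta,\tau,b)$-lower estimate of $Pf$ on $\cR$ can be obtained with probability $1-e^{-3\iota}$ from $CK\iota^{10}/(\eta^2\tau)$ queries. The bound on the number of queries holds regardless of $|\cR|$.
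\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\iota=C'\log(2KmH^2/(\eps\delta))$. Use Lemma~\ref{lem:est} for all estimates, and let $\widehat g_j$ be an $(\eta',1/H,b_j)$-lower estimate with $\eta'=\eps/(400H)$.

Since $\sum_tk(t)\le LT$, one call of Algorithm~\ref{alg:inner} costs $O(KH\iota^{13})$. There are $O(\iota)$ rounds, so the total is $N\le CKH^3\iota^{14}/\eps^2$, with $C$ independent of $C'$. Hence we can fix $C'$ so that $e^\iota$ exceeds each of $Kn_\star$, $m$, $j_\star T$ and $4/\delta$.

Suppose $|\cR|\le Kn_\star$. With probability $1-\delta/4$, all $j_\star T$ estimates satisfy Definition~\ref{def:lower}. By \eqref{eq:tele}, $\cD^\pi_\nu[\chi-P\chi]\le b_j$ whenever $0\le\chi\le b_j$. Together with \eqref{eq:tv}, this gives
\[
\cD_\nu^\pi[|e_j|]\le\eta'(5b_j+2\cD_\nu^\pi[\bar c_j]).
\]
Thus \eqref{eq:cond} holds with $\eta_j=4\eta'$. Lemma~\ref{lem:outer} gives $\nu(V^\star-V^{\widehat\pi})\le\eps/2$ for every $\nu$ supported on $\cR$. Taking $\nu=P(\cdot|s,a)$ yields \eqref{Q} at accuracy $\eps/2$. Lemma~\ref{lem:few} removes the restriction on $|\cR|$.\qed

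\subsection{Proof of Lemma~\ref{lem:few}}

Fix a linear kernel $P$ and let
\[
\Omega=\Big\{\omega\in[0,\infty)^{\cR}:\ \sum_{s\in\cR}\omega(s)\psi(s)=\sum_{s\in\cR}\psi(s)\Big\}.
\]
Each $\omega\in\Omega$ defines a probability kernel $P_x^\omega(s)=\omega(s)P_x(s)$ that is linear in $\phi$. In particular, $\Omega$ is bounded. It is a polytope with $K$ equality constraints, so each vertex has at most $K$ nonzero entries. It contains the all-ones vector, which is therefore the mean of a random vertex.

Draw independent copies $\omega_1,\dots,\omega_{n_\star}$ of this vertex, and put $P'=n_\star^{-1}\sum_iP^{\omega_i}$. This linear kernel has at most $Kn_\star$ reachable states. A query to $P'$ can be answered by choosing a uniform index $i$ and sampling from $P^{\omega_i}$. Conditional on no index being repeated, the answers have exactly the law of answers from $P$. So for any experiment with at most $N+N'$ queries, the laws of the transcript under $P$ and under the random $P'$ differ by at most $\delta/4$ in total variation.

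Consider the following experiment, which is used only in the analysis. Run the learner. Choose $(s,a)$ maximizing $Q^\star-Q^{\widehat\pi}$ as computed in $P$, and let $\pi^\star$ be optimal for $P$. Using truncated rollouts, estimate $Q^{\pi^\star}(s,a)-Q^{\widehat\pi}(s,a)$ in the model being queried. By Hoeffding's inequality, $N'$ queries give accuracy $\eps/4$ with probability $1-\delta/4$. Reject if the estimate exceeds $3\eps/4$.

Under every realization of $P'$, rejection has probability at most $\delta/2$. Under $P$, it therefore has probability at most $3\delta/4$. But under $P$, a failure of \eqref{Q} leads to rejection unless the rollout estimate is inaccurate. Hence \eqref{Q} fails with probability at most $\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:est}}

Let $X_\cR=\bigcup_{s\in\cR}X_s$, so that $|X_\cR|\le e^{2\iota}$. Define $(\cP\zeta)(s)=\max_{x\in X_s}P_x\zeta$, and note that $P\zeta\le\cP\zeta$. Put $h=\lceil\log_2(2K/\sqrt\tau)\rceil=O(\iota)$. The next lemma replaces Lemma~\ref{lem:design}. It is proved in Appendix~\ref{app:cover}.

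\begin{lemma}\label{lem:cover}
Let $w:X\to[\tau,2]$ be given. Using $O(K\iota^9/\tau)$ queries, one can extend the base list by $O(K\iota)$ pairs $(x,w(x))$ with $x\in X_\cR$, so that the uncovered set
\[
U=\{s:\ \sigma^2(x)>w(x)\text{ for some }x\in X_s\}
\]
satisfies $\cP^{h+1}1_U\le\sqrt\tau$ on $\cR$ with probability $1-e^{-10\iota}$.
\end{lemma}

By scaling, assume $b=1$. Perform $I=O(\iota)$ stages with $F=X_\cR$ and $p=7\iota$, building each new list by Lemma~\ref{lem:cover} with $w=w^+$. The set $F$ enters only the analysis. All inserted features lie in $F$, so every list is valid by \eqref{eq:reweight}.

Let $U_1,\dots,U_I$ be the uncovered sets of the stages, and let $\overline U$ be their union. The final width satisfies \eqref{eq:width} on $X_s$ for $s\in\cR\setminus\overline U$. It satisfies $\sigma^2\le2$ on all of $X$.

Put $B=I(h+1)$ and $\kappa=\eta/(4B)$. Regress $f$ on the final list with $\lceil C\iota/(\kappa^2\tau)\rceil$ repetitions. By Lemma~\ref{lem:moment}, the error on $X_\cR$ is at most $\kappa\sqrt\tau\,\sigma$, except with probability $e^{-10\iota}$. Write $\phi(s,a)=\sum_{x\in X_s}\lambda_xx$ as a convex combination, and define
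\[
g(s,a)=\sum_{x\in X_s}\lambda_x\big(\widehat P_xf-\kappa\sqrt\tau\,\sigma(x)\big).
\]
Since $\sqrt{\tau(v+\tau)}\le v+\tau$ and $v$ is concave,
\[
0\le Pf-g\le4\kappa\big(\Var(f)+\tau+\sqrt\tau\,1_{\overline U}\big)\qquad\text{on }\cR\times\cA.
\]
Let $\chi_0=\sum_{i=1}^I\sum_{j=0}^h\cP^j1_{U_i}\in[0,B]$. By Lemma~\ref{lem:cover},
\[
P\chi_0\le\sum_{i=1}^I\sum_{j=1}^{h+1}\cP^j1_{U_i}\le\chi_0-1_{\overline U}+I\sqrt\tau.
\]
As $I+1\le B$, Definition~\ref{def:lower} holds with $\chi=\sqrt\tau\,\chi_0/B$.

The stages cost $O(K\iota^{10}/\tau)$, and the final regression costs $O(K\iota^6/(\eta^2\tau))$. The failure probability is at most $(2I+1)e^{-10\iota}\le e^{-3\iota}$.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Here ``with high probability'' means with probability at least $1-e^{-C\iota}$, where $C$ can be made as large as needed by enlarging the other constants. Put $q=\sqrt\tau/(6h)$. Draw a \emph{pool} of states consisting of $n_1=\lceil C\iota^2/q^2\rceil$ samples from each $P_{z_i}$ in \eqref{eq:mu}.

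An \emph{insertion} at a currently uncovered state $s$ appends $(x,w(x))$ to the list, for some $x\in X_s$ with $\sigma^2(x)>w(x)$. This can only shrink $U$, and it at least doubles $\det\Sigma$. After $D$ insertions, comparing the determinant with the trace, relative to the base list, gives
\[
2^D\le\big(1+2D/(K\tau)\big)^K.
\]
Hence there are at most $O(K\iota)$ insertions in total.

\paragraph{Step 1: exploration from the pool.} We arrange that, with high probability, the final $U$ satisfies
\begin{equation}\label{eq:pool}
\cP^j1_U\le q\quad\text{on the pool, for }j=1,\dots,h.
\end{equation}
Treat each $j$ in turn. An episode starts by choosing $x_0$ from the union of the sets $X_s$ over the pool. It draws $s_{t+1}\sim P_{x_t}$, chooses $x_t\in X_{s_t}$ for $1\le t<j$, and ends at $s_j$. The decision nodes are the root and the pairs $(t,s)$. The largest probability of ending in $U$ is the maximum of $\cP^j1_U$ over the pool.

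Run $n_0=\lceil(Ch\iota/q)^2\rceil$ rounds. In round $i$, the policy $\pi_i$ chooses an available $x$ at time $t$ with probability proportional to $\exp(n_0^{-1/2}\sum_{i'<i}\widehat Q_{i',t}(x))$. The round has two parts.
\begin{enumerate}
\item Run $K$ episodes of $\pi_i$. After each one, make an insertion at $s_j$ if it is uncovered. Let $U^{(i)}$ be the uncovered set afterwards.
\item Let $Q_{i,t}(x)$ be the probability of ending in $U^{(i)}$ when $x_t=x$ and $\pi_i$ is followed later. For each $t<j$, perform one such rollout from each element of the base list. Let $\widehat Q_{i,t}$ be the regression of the outcomes on the base list.
\end{enumerate}
Every $s_j$ is reachable, so all inserted features lie in $X_\cR$.

The function $Q_{i,t}$ is linear in $x$. At any $x\in\conv X$, the coefficients of the rollout outcomes in $\widehat Q_{i,t}(x)$ have squared sum at most $1$. Therefore $\widehat Q_{i,t}(x)-Q_{i,t}(x)$ is conditionally centered and $1$-sub-Gaussian. This includes the case where $x$ is the mean choice of $\pi_i$ at a node.

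Apply Azuma's inequality and a union bound over the root, the nodes with $s\in\cR$, their choices and the rounds. With high probability, $|\widehat Q_{i,t}|\le C\sqrt\iota$ at all these choices. Moreover, the errors summed over $i$ are at most $C\sqrt{n_0\iota}$ in absolute value, both for each fixed choice and for the mean choices.

Exponential weights with step $\beta$, $k$ choices and gains in $[-G,G]$ has regret at most $\beta^{-1}\log k+\beta n_0G^2/2$ \cite[Theorem 2.2]{CL}. So each of these nodes has regret at most $C\iota\sqrt{n_0}$ with respect to the true gains $Q_{i,t}$. Let $p_i(\pi)$ be the probability that $\pi$ ends in $U^{(i)}$. The performance difference identity reads
\[
p_i(\pi)-p_i(\pi_i)=\sum_{t<j}\mathbb E_\pi\big[Q_{i,t}(x_t)-\mathbb E_{x\sim\pi_i}Q_{i,t}(x)\big],
\]
where the inner expectation is taken at the current node. Summing over $i$ gives, simultaneously for all $\pi$,
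\[
\sum_ip_i(\pi)\le\sum_ip_i(\pi_i)+Ch\iota\sqrt{n_0}.
\]

Because $U$ only shrinks, the conditional probability of an insertion in each episode of round $i$ is, on every sample path, at least $p_i(\pi_i)$. For adapted indicators $\xi_l$ with conditional means $\bar\xi_l$, the process $\exp\sum_l(\bar\xi_l/2-\xi_l)$ is a supermartingale. Hence, with high probability,
\[
K\sum_ip_i(\pi_i)\le2D+C\iota=O(K\iota).
\]
The final $U$ is contained in every $U^{(i)}$, so dividing by $n_0$ proves \eqref{eq:pool}. The cost, including the pool, is $O(Kn_1+Kh^3n_0)=O(K\iota^9/\tau)$.

\paragraph{Step 2: a property of the pool.} We show that, with high probability, every $\zeta:\cR\to[0,1]$ satisfies
\begin{equation}\label{eq:half}
\cP\zeta\le q\text{ on the pool}\quad\Longrightarrow\quad\mu\{\cP\zeta>3q\}\le\tfrac12\mu\zeta.
\end{equation}
Let $\lambda=15\iota/q^2$. For a vector $k$ of nonnegative integers indexed by $\cR$, define
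\[
F_k(x)=\frac1\lambda\sum_{s\in\cR}k_s\frac{P_x(s)}{\mu(s)},\qquad S_k=\Big\{s\in\cR:\max_{x\in X_s}F_k(x)>2q\Big\}.
\]
These sets do not depend on the pool, and $S_0$ is empty. The pool misses $S_k$ with probability at most $e^{-n_1\mu(S_k)}$. There are at most $e^{l\iota}$ vectors with $\|k\|_1=l$. By a union bound over $l\ge1$, with high probability every $S_k$ missed by the pool has
\begin{equation}\label{eq:miss}
\mu(S_k)\le C\iota\|k\|_1/n_1.
\end{equation}

Now fix $\zeta$, and let the $k_s$ be independent Poisson variables with means $\lambda\mu(s)\zeta(s)$. Then $F_k(x)$ has mean $P_x\zeta$. By \eqref{eq:mu}, its jumps and its variance are at most $1/\lambda$. Bernstein's inequality gives $|F_k(x)-P_x\zeta|\le q$ on all of $X_\cR$, except with probability $2e^{2\iota-\lambda q^2/3}<1/2$. Also, $\|k\|_1\le2\lambda\,\mu\zeta$ with probability at least $1/2$. So some $k$ has both properties.

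If $\cP\zeta\le q$ on the pool, then this $S_k$ misses the pool and contains $\{s\in\cR:\cP\zeta(s)>3q\}$. Thus \eqref{eq:miss} and the choice of $n_1$ give \eqref{eq:half}. The event does not depend on $\zeta$, so $\zeta$ may depend on the data.

\paragraph{Step 3: halving.} Let $u_j=\cP^j1_U$, $A_j=\{s\in\cR:u_j(s)>3jq\}$ and $\zeta_j=u_j1_{A_j}$. Then
\[
\cP\zeta_j\le u_{j+1}\le3jq+\cP\zeta_j.
\]
For $j<h$, the first inequality and \eqref{eq:pool} allow us to apply \eqref{eq:half} to $\zeta_j$. The second shows that $A_{j+1}\subseteq\{\cP\zeta_j>3q\}$. Hence $\mu(A_{j+1})\le\mu(A_j)/2$, and so $\mu(A_h)\le2^{-h}K\le\sqrt\tau/2$. Finally, \eqref{eq:mu} gives
\[
u_{h+1}\le3hq+\mu(A_h)\le\sqrt\tau.
\]
This completes the proof.\qed

\section{Analysis with sharp logarithms (Proof of Theorem~\ref{thm:sharp})}\label{app:sharp}

In this appendix $\cR=\cS$.

\begin{lemma}\label{lem:unif}
Let $f:\cS\to[0,b]$ and $I=\lceil\log_2(2/\tau)\rceil$. Each of the following can be obtained with probability $1-\delta$.
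\begin{enumerate}
\item[(a)] An $(\eta,\tau,b)$-lower estimate of $Pf$, from $O(K\ell_M(I^2+\eta^{-2})/\tau)$ queries.
\item[(b)] For any integer $n\ge\ell_M/\tau$, an estimate $\widehat Pf$ from $2Kn+O(K\ell_MI^2/\tau)$ queries, such that some $Y:\cS\to[0,\infty)$ satisfies
\[
(\widehat Pf-Pf)^2\le(\Var(f)+\tau b^2)\,Y/n,\qquad\|Y\|_\infty\le C_1\ell_M,\qquad\|PY\|_\infty\le C_1\ell_m.
\]
Here $C_1\ge1$ is a universal constant.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\delta_j=2^{-j-2}\delta$, so that $\ell_u(\delta_j)\le(j+3)\ell_u$. In round $j$, run Algorithm~\ref{alg:inner} with Lemma~\ref{lem:unif}(a), at failure probability $\delta_j/T$ per estimate. This costs $O(KHL^3(\ell_M+j+L))$.

Obtain $\widehat g_j$ from Lemma~\ref{lem:unif}(b), with $\tau=1/H$, failure probability $\delta_j$, and
\[
n_j=\lceil128C_1H\ell_M(\delta_j)+2^{-j}n\rceil,
\]
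where $n$ is chosen below. All estimates succeed with probability $1-\delta$. Since $L$ and $j_\star$ are $O(\Lambda)$, the total cost is $4Kn+O(KH(\ell_M+\Lambda)\Lambda^4)$.

Let $Y_j$ be the function from part (b), and put
\[
\eta_j(\nu)^2=(\nu Y_j+H\|PY_j\|_\infty)/n_j\le1/64.
\]
For every policy, $\cD_\nu^\pi[Y_j]/n_j\le\eta_j(\nu)^2$. The Cauchy--Schwarz inequality and \eqref{eq:tv} give
\[
\cD^\pi_\nu[|e_j|]\le\eta_j(\nu)\sqrt{4b_j^2+2b_j\cD_\nu^\pi[\bar c_j]}\le\eta_j(\nu)\big(2b_j+\tfrac12\cD_\nu^\pi[\bar c_j]\big),
\]
which is \eqref{eq:cond}.

For $\nu=P(\cdot|s,a)$, we have $\eta_j(\nu)^2\le2C_1(j+3)2^jH\ell_m/n$. For a point mass, the same bound holds with $H\ell_m+\ell_M$ in place of $H\ell_m$. The series $\sum_j(8\sqrt2/15)^j\sqrt{j+3}$ converges. By Lemma~\ref{lem:outer}, the choice $n=CH^3\ell_m/\eps^2$ gives \eqref{Q}, and $n=C(H^3\ell_m+H^2\ell_M)/\eps^2$ gives \eqref{V}.\qed

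\subsection{Proof of Lemma~\ref{lem:unif}}

Assume $b=1$. By the definition of $\ell_u$,
\begin{equation}\label{eq:ell}
K\min\{u,5^K\}e^{-2\ell_u(\delta)}\le\delta/9.
\end{equation}
Perform $I$ stages with $F=\cE$ and $p=\ell_M(\delta/I)\le I\ell_M$, building the lists by Lemma~\ref{lem:design}. This costs $O(K\ell_MI^2/\tau)$. By \eqref{eq:fail} and \eqref{eq:ell}, with probability $1-2\delta/9$ all lists are valid and \eqref{eq:width} holds on $\cE$. It then holds on $X$, because $\sigma^2$ is convex and $v$ is concave.

Regress $f$ on the final list with $n$ repetitions. By Lemma~\ref{lem:moment} and \eqref{eq:ell}, we have $\max_\cE\rho\le e^2C_0\ell_M$ except with probability $\delta/9$.

For (a), take $n=\lceil C\ell_M/(\eta^2\tau)\rceil$, so that the error on $\cE$ is at most $\eta\sqrt\tau\,\sigma/4$. Subtracting this amount gives an underestimate with error at most $\eta(v+\tau)$ on $\cE$. Extend it to $X$ by convex combinations. By concavity of $v$, Definition~\ref{def:lower} holds with $\chi=0$.

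For (b), put $Y(s)=4\min\{\max_{X_s}\rho,\max_\cE\rho\}$. The bound on $\|Y\|_\infty$ is immediate. The error bound follows from \eqref{eq:width}, because $|\widehat P_xf-P_xf|$ is convex in $x$ and $\sqrt{v+\tau}$ is concave. Finally, let $p=\ell_m\le\ell_M$. Jensen's inequality and \eqref{eq:mu} give $\|PY\|_\infty^p\le\sum_s\mu(s)Y(s)^p$. Applying Lemma~\ref{lem:moment} to each $X_s$,
\[
\mathbb E\|PY\|_\infty^p\le K\min\{m,5^K\}(4C_0p)^p.
\]
By \eqref{eq:ell}, $\|PY\|_\infty\le4e^2C_0\ell_m$ except with probability $\delta/9$.\qed

\section{Lower bounds (Proof of Theorem~\ref{thm:lower})}

\paragraph{A common construction.} Let $d$ be an integer with $1\le d\le\min\{K/4,\log_2(2M/K)\}$. Put $B=\lfloor(K-2)/(d+1)\rfloor$, so that $Bd\ge K/8$. Let $\alpha=800\eps/H\le1/2$ and $p_0\in(0,1/2]$. The unknown parameter is $\theta=(\theta_1,\dots,\theta_B)$ with $\theta_i\in\{\pm1\}^d$.

There are two absorbing states $\top$ and $\bot$, with rewards $1$ and $0$. Each has its own feature coordinate. The other features have the form $x(i,z)=e_i\otimes(1,z)$ with $z\in\{-1,0,1\}^d$, padded with zeros. From $x(i,z)$, the next state is $\bot$ with probability
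\[
p_0\big(1-\alpha\langle z,\theta_i\rangle/d\big)\in[p_0/2,\,3/4].
\]
Otherwise it is a designated state that depends only on $i$. This kernel is linear. In both families below, the global anchor number is at most $B2^d+2\le M$.

Flipping one sign of $\theta_i$ affects only the queries in block $i$. By $\mathsf{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, each such query contributes at most $32p_0\alpha^2/d^2$ to the Kullback--Leibler divergence. Let $\theta$ be uniform, and let $\theta'$ be $\theta$ with one uniformly chosen sign flipped. By the chain rule, the laws of the transcript satisfy
\[
\mathbb E\,\mathsf{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le32p_0\alpha^2N/(Bd^2).
\]
We apply data processing and joint convexity in two ways.
\begin{enumerate}
\item[(i)] Suppose an estimator $\widehat\theta$ errs on an expected fraction at most $1/5$ of the signs. The event that $\widehat\theta$ agrees with $\theta$ at the flipped sign has average probability at least $4/5$ under $\mathbb P_\theta$, and at most $1/5$ under $\mathbb P_{\theta'}$. Hence $N=\Omega(Kd/(p_0\alpha^2))$.
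\item[(ii)] Suppose $d=1$ and $\widehat\theta=\theta$ with probability $1-\delta$. The event $\{\widehat\theta=\theta\}$ has average probability at most $\delta/B$ under $\mathbb P_{\theta'}$, because the $B$ neighbors of $\theta'$ are distinct wrong answers. The divergence is therefore at least $(1-\delta)\log(B/\delta)-\log2$. Hence $N=\Omega(K\log(3K/\delta)/(p_0\alpha^2))$.
\end{enumerate}

\paragraph{Goal \eqref{Q}.} Take $p_0=1-\gamma$ and require $2^d\le m$. Block $i$ has a single state $s_i$ with reward $1$, which is also its designated state. Its actions are $z\in\{\pm1\}^d$, with features $x(i,z)$.

If $\pi$ has mean action $\bar z_i$ at $s_i$ and $u_i=\langle\bar z_i,\theta_i\rangle/d$, then $V^\pi(s_i)=H/(1+\gamma-\gamma\alpha u_i)$. For every action $z$, it follows that
\[
Q^\star(s_i,z)-Q^\pi(s_i,z)\ge\frac\gamma4\cdot\frac{H\gamma\alpha(1-u_i)}5\ge10\eps(1-u_i).
\]
Under \eqref{Q}, the signs of $\bar z_i$ thus recover all but a tenth of $\theta_i$, in every block. As $\delta\le1/10$, case (i) applies. When $d=1$ the recovery is exact, and case (ii) applies.

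The largest admissible $d$ satisfies $d+\log K=\Omega(\min\{K,\log m\})$, because $M\ge m$. Using (i) with this $d$ and (ii) with $d=1$ gives $N=\Omega(KH^3\ell_m/\eps^2)$.

\paragraph{Goal \eqref{V}.} Take $p_0=1/2$, and let every designated state be $\top$. For each $i$ and $z\in\{-1,0,1\}^d$, there is a state $(i,z)$ with reward $0$. It has two actions $a=\pm1$, with features $x(i,az)$.

Suppose one policy satisfies \eqref{V} for both $\theta$ and $\widetilde\theta$, and that these differ in $D$ signs of block $i$. At the state with $z=(\theta_i-\widetilde\theta_i)/2$, the two models prefer opposite actions. The two losses of the policy there sum to $\gamma H\alpha D/d$. This is at most $2\eps$, so $D\le d/10$.

Let $\widehat\theta$ be any parameter for which $\widehat\pi$ satisfies \eqref{V}, chosen arbitrarily if there is none. Case (i) gives $N=\Omega(KdH^2/\eps^2)$. The largest admissible $d$ satisfies $d+\log K=\Omega(\min\{K,\log M\})$. Since \eqref{V} implies \eqref{Q}, we also have $N=\Omega(KH^3\log(3K/\delta)/\eps^2)$. Together these give $N=\Omega(KH^2\ell_M/\eps^2)$.\qed

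\end{document}
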